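\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\oracle}{\mathsf{MixOracle}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Learning latent causal graphs via local mixture oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

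\begin{abstract}
We study the recovery of a causal graphical model with discrete hidden variables from the mixtures it induces on the observed variables. Kivva, Rajendran, Ravikumar and Aragam proved a recovery theorem for models in which observed variables have no children and every hidden configuration has positive probability. Their efficient algorithm also needs a linear independence condition. We extend the theorem to graphs with edges out of observed variables and to latent distributions with structural zeros, and we give an efficient algorithm that needs no linear independence. In the original setting, it finds the hidden variables from mixtures over \emph{pairs} of observed variables. Positivity is replaced by a saturation condition, which holds for sparse activations, for prerequisite constraints, and under a local form of positivity. We show that the size of the queries and the order of local positivity are optimal. Among models whose observed variables have no children, the class we identify cannot be enlarged.
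\end{abstract}

\section{Introduction}

Many causal questions concern quantities that are never recorded, such as the skills of a student or the objects in a scene. To answer them from data, one must first find the hidden variables and then find the causal relations among them. Neither step is possible without assumptions, so it is important to know which assumptions are really needed.

When the hidden variables $H$ are discrete, each marginal of the observed variables $X$ is a finite mixture. Kivva, Rajendran, Ravikumar and Aragam \cite[Theorem~3.2]{KRRA} showed that an oracle for these mixtures determines the latent distribution $\pr(H)$ and the bipartite graph $\Gamma$ between $H$ and $X$. Besides asking that different parent configurations give different mixture components, their theorem has four main restrictions. First, no edge may leave an observed variable. Second, every configuration of $H$ must have positive probability, so that $m$ hidden variables produce at least $2^m$ components. Third, the neighborhoods of the hidden variables may not be nested. Fourth, their efficient algorithm needs the adjacency matrix of $\Gamma$ to have linearly independent columns. They name the first restriction and the cost of the oracle as problems for future work.

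In this paper we lift the first and fourth restrictions, replace the second by a much weaker one, and describe the ambiguity that remains without the third.

\paragraph{Overview}
The reconstruction of $\Gamma$ in \cite{KRRA} rests on a product formula for the number of mixture components, which fails when configurations are missing. We use instead the pattern in which components occur together. There are three steps:
\begin{enumerate}
\item Attach to each observed variable a \emph{label} that encodes the state of its hidden neighbors.
\item Record which pairs of labels can occur together. The resulting graph determines what any set of labels has in common.
\item Create a hidden variable for each set of labels that has more in common than its proper supersets account for.
\end{enumerate}

\paragraph{Contributions}
Our results are as follows.
\begin{enumerate}
\item (Section~\ref{sec:main}) We prove a recovery theorem that contains the one in \cite{KRRA} and allows structural zeros, edges between observed variables, and edges from observed to hidden variables (Theorem~\ref{thm:main}). We also prove matching impossibility results (Theorem~\ref{thm:sharp}).
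\item (Section~\ref{sec:bip}) In the setting of \cite{KRRA}, we recover every twin-free $\Gamma$ in polynomial time from queries of size two. The corresponding results in \cite{KRRA} use queries of all sizes up to the number of observed variables, or of size three under linear independence.
\item (Section~\ref{sec:latent}) We obtain the joint law of any $r$ hidden variables from one further query of size at most $r$. For sparse graphs, the latent causal graph can then be learned in time polynomial in the number of variables (Corollary~\ref{cor:dag}).
\item (Section~\ref{sec:impl}) When observed variables have no children and linearly independent components, we replace the oracle by estimates of the univariate mixtures and logarithmically many further samples.
\end{enumerate}

\paragraph{Previous work}
Most work since \cite{KRRA} has aimed to dispense with the oracle. Kong et al.\ \cite{Kong} construct it from an invertible generating map, Chen et al.\ \cite{Chen} use tensor ranks, and Lee and Gu \cite{LG} and Zhang, Wang and Gu \cite{ZWG} use Kruskal's theorem. These results keep positivity, and their observed variables are childless measurements. Our subject is the complementary step, from the mixtures to the causal model. Structural zeros have been treated for Boolean response models \cite{GX,LX}, and edges between observed variables for a single global latent class \cite{MGRS}.

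The closest later result is \cite{ZWG}. It finds the columns of $\Gamma$ among the sets of observed variables that distinguish two components of the full mixture, and needs no linear independence. One can also avoid linear independence by applying the coverage function algorithm of Chakrabarty and Huang \cite{CH} to the logarithms of the component counts. Both routes use positivity and may consult mixtures with $2^m$ or more components. Our candidate sets in Section~\ref{sec:eff} are a local version of the distinguishing sets of \cite{ZWG}.

We borrow several other ideas. The common part of discrete random variables, and its description by connected components, are due to G\'acs and K\"orner \cite{GK}. Intersections of shared latent blocks are used by Yao et al.\ \cite{Yao} for continuous multi-view models. Connectivity of the support is a known substitute for positivity in the intersection property of conditional independence \cite{Peters}, and our path condition is a variant of well-gradedness \cite{DF}. Choosing the conditioning set under which a mechanism varies least is in the spirit of \cite{Perry}.

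\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $X_S=(X_i)_{i\in S}$ and $H_A=(H_j)_{j\in A}$. An empty tuple is a constant. The support of $H$ is $\Sigma$, the support of $H_A$ is $\Sigma_A$, and $\pr_h=\pr(\,\cdot\mid H=h)$ for $h\in\Sigma$. For functions $Y,Y'$ on $\Sigma$, we write $Y\preceq Y'$ if $Y$ is a function of $Y'$, and $Y\simeq Y'$ if each is a function of the other.

\section{Background}
\label{sec:bg}

Let $G$ be a directed acyclic graph (DAG) on observed variables $X_1,\dots,X_n$, with values in Euclidean spaces, and hidden variables $H_1,\dots,H_m$, with values in finite sets $\Omega_1,\dots,\Omega_m$. A \emph{model} is such a DAG together with a law $\pr(X,H)$ that is Markov with respect to it. Neither $m$ nor the $\Omega_j$ are known. The subgraph induced on $H$ is denoted by $\Lambda$. A \emph{measurement model} is one in which no edge leaves an observed variable. For a general DAG we define the bipartite graph as follows.

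\begin{definition}
Let $G_i$ be the subgraph induced by $X_i$, all hidden variables, and their ancestors. The \emph{blanket} of $X_i$ consists of its parents, its children, and the other parents of its children, all taken in $G_i$. Let $B_i\subseteq[m]$ index its hidden members and $T_i\subseteq[n]\setminus\{i\}$ its observed members. The graph $\Gamma$ joins $H_j$ to $X_i$ when $j\in B_i$.
\end{definition}

If no edge points from $X$ to $H$, the blanket is just the set of parents, and $\Gamma$ consists of the edges from $H$ to $X$, as in \cite{KRRA}. In general, the marginal law of the vertices of $G_i$ is Markov with respect to $G_i$, and the blanket $d$-separates $X_i$ from the other vertices of $G_i$ \cite{Lau}. Hence
\begin{equation}\label{eq:blanket}
X_i\indep H\mid (H_{B_i},X_{T_i}).
\end{equation}

We are given a bound $s\ge\max_i|T_i|$. For measurement models we always take $s=0$. Put
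\[
d=\max_i|B_i|,\qquad k=\max_i|\Sigma_{B_i}|,\qquad K=|\Sigma|.
\]
The neighborhood of $H_j$ is $N_j=\{i: j\in B_i\}$. For nonempty $S\subseteq[n]$ let
\[
B(S)=\bigcap_{i\in S}B_i=\{j: S\subseteq N_j\},\qquad U(S)=\{j: S\subsetneq N_j\}.
\]
Finally, $U_j=\{l:N_j\subsetneq N_l\}$ indexes the hidden variables whose neighborhoods strictly contain that of $H_j$.

\subsection{Assumptions}

Two hidden variables with equal neighborhoods can be merged, and one with no neighbors is invisible. We exclude both.

\begin{assumption}[No twins]\label{as:twins}
The sets $N_1,\dots,N_m$ are nonempty and distinct.
\end{assumption}

\begin{assumption}[Nondegeneracy]\label{as:nondeg}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item No $H_j$ is a function of $H_{U_j}$.
\item For every $i$ and every $T\subseteq[n]\setminus\{i\}$ with $|T|\le s$, the laws $\pr_h(X_T)$, $h\in\Sigma$, have the same null sets, and
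\[
h_{B_i}\ne h'_{B_i}\quad\Longrightarrow\quad \pr_h(X_i\mid X_T)\ne\pr_{h'}(X_i\mid X_T)\qquad(h,h'\in\Sigma).
\]
Conditional laws are identified when they agree outside such a null set.
\end{enumerate}
\end{assumption}

When no neighborhoods are nested, (a) says only that no hidden variable is constant. For a measurement model, (b) says that distinct parent configurations give distinct laws of $X_i$, which is assumed in \cite{KRRA}. The next assumption takes the place of positivity.

\begin{assumption}[Saturation]\label{as:sat}
For every nonempty $S\subseteq[n]$ and every function $W$ on $\Sigma$, if $W\preceq H_{B_i}$ for all $i\in S$, then $W\preceq H_{B(S)}$.
\end{assumption}

Thus a hidden feature available to several observed variables must be carried by their common neighbors. Our bound on the running time uses one more property, which says that no hidden variable can simply be deleted.

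\begin{definition}
A model is \emph{minimal} if for every $j$ there is $i\in N_j$ such that $H_j$ is not a function of $H_{B_i\setminus\{j\}}$.
\end{definition}

Minimality implies Assumption~\ref{as:nondeg}(a), because $U_j\subseteq B_i\setminus\{j\}$. Saturation and minimality are easy to verify in many cases. Call a set $R$ of configurations \emph{well connected} if any $u,v\in R$ are joined by a path in $R$ that changes one coordinate per step and never changes a coordinate on which $u$ and $v$ agree. Call $H$ \emph{$r$-wise positive} if $\Sigma_A=\prod_{j\in A}\Omega_j$ whenever $|A|\le r$.

\begin{proposition}\label{prop:support}
Suppose that every $H_j$ is nonconstant and has a neighbor in $\Gamma$. If $\Sigma_{B_i\cup B_{i'}}$ is well connected for all $i,i'\in[n]$, then the model is saturated and minimal. This applies in each of the following cases.
\begin{enumerate}[label=(\roman*)]
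\item (Local positivity) $H$ is $2d$-wise positive.
\item (Sparsity and exclusion) Each $\Omega_j$ has a state $0$, and $\Sigma$ is closed under setting a coordinate to $0$.
\item (Prerequisites) $\Sigma\subseteq\{0,1\}^m$ consists of the indicators of the down-sets of a partial order on $[m]$.
\end{enumerate}
\end{proposition}

In cases (ii) and (iii), $K$ can be as small as $m+1$. For $s>0$, Assumption~\ref{as:nondeg}(b) excludes only exceptional cancellations, in the following sense.

\begin{proposition}\label{prop:generic}
Assumption~\ref{as:nondeg}(b) holds, for every $s$, at Lebesgue almost every parameter of each of these families:
\begin{enumerate}[label=(\roman*)]
\item $G$ has no edge from $X$ to $H$, the law of $H$ is fixed arbitrarily, and $X_i=\mu_i(H_{B_i})+\sum_{l\in T_i}\beta_{il}X_l+\varepsilon_i$ with independent noises $\varepsilon_i\sim\mathcal N(0,\sigma_i^2)$, $\sigma_i>0$;
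\item $G$ is any DAG, every variable has finitely many and at least two states, and the parameters are positive conditional probability tables.
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:assumptions}.

\begin{remark}
Appendix~A of \cite{KRRA} motivates positivity by three models with the same mixture. This does not conflict with our results. Two of the three, called $A$ and $S_3$ there, violate Assumption~\ref{as:nondeg}(b). The third has support $\{00,10,11\}$ and falls under Proposition~\ref{prop:support}(iii).
\end{remark}

\subsection{Mixture oracles}

\begin{definition}[\cite{KRRA}]
For $S\subseteq[n]$, the query $\oracle(S)$ returns the distinct laws among $\pr_h(X_S)$, $h\in\Sigma$, called \emph{components}. With each component it returns the total probability of the states $h$ that give it. The \emph{size} of the query is $|S|$.
\end{definition}

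The oracle does not reveal which states give which component. We treat components as exact objects. Taking a marginal, forming a conditional law, and testing equality each count as one operation. Conditional laws are needed only when $s>0$.

\section{Recovery of the latent causal graph}
\label{sec:main}

Hidden variables can be recovered only up to their order and the names of their states. If neighborhoods are nested, the names of the states of $H_j$ may also depend on $H_{U_j}$.

\begin{definition}\label{def:tri}
A function $H'=(H'_1,\dots,H'_m)$ of $H$ is a \emph{triangular relabeling} if $(H'_j,H_{U_j})\simeq(H_j,H_{U_j})$ for every $j$. Two models are \emph{equivalent} if, after reordering the hidden variables, they have the same $\Gamma$, and the law of the second is the law of $(X,H')$ for a triangular relabeling $H'$ in the first.
\end{definition}

Instances of this ambiguity appear in \cite{KRRA,ZWG}. The triangular permutations of a full product set form a generalized wreath product \cite{BPRS}. Under the following condition from \cite{KRRA}, every $U_j$ is empty, so a triangular relabeling only renames the states of each variable separately.

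\begin{assumption}[Subset condition]\label{as:ssc}
$N_j\not\subseteq N_l$ whenever $j\ne l$.
\end{assumption}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $G$ be any DAG, let Assumptions~\ref{as:twins}, \ref{as:nondeg} and~\ref{as:sat} hold, and put $t=\max\{2,s+1\}$.
\begin{enumerate}[label=(\alph*)]
\item The queries of size at most $t$ determine $m$ and $\Gamma$. Together with $\oracle([n])$, they determine $\pr(X,H)$ up to triangular relabeling. Under Assumption~\ref{as:ssc}, they therefore determine $(\Gamma,\pr(X,H))$ up to the order of the hidden variables and the names of their states.
\item If the model is minimal, then $\Gamma$ can be computed with at most $n^{s+1}+n^2$ queries of size at most $t$ and
\[
O\big((n^{s+1}+n^2)\kappa^2+n^3k^4\big)
\]
operations, where $\kappa\le K$ is the largest number of components in an answer. For a measurement model this is $O(n^3k^4)$. Computing $\pr(X,H)$ takes $O((n\kappa+m)K)$ further operations.
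\end{enumerate}
\end{theorem}

A model covered by \cite[Theorem~3.2]{KRRA} has $s=0$ and full support. It is saturated and minimal by Proposition~\ref{prop:support}(i), so both parts apply, whatever the rank of its adjacency matrix. For example, let the $N_j$ be the edges of a $3$-regular graph on $[n]$, with binary hidden variables. Then $m=3n/2$, so the columns are linearly dependent, and the full mixture has $2^{3n/2}$ components. We recover $\Gamma$ in $O(n^3)$ operations from mixtures with at most $64$ components.

The theorem is optimal in three respects.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\cM$ be the class of measurement models that satisfy Assumptions~\ref{as:twins}--\ref{as:sat}, with $m=0$ allowed. Two members of $\cM$ have the same oracle if and only if they are equivalent. Every measurement model outside $\cM$ has the same oracle as a member of $\cM$ to which it is not equivalent. Hence Theorem~\ref{thm:main}(a) fails for every strictly larger class of measurement models.
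\item For every $s\ge0$, there are two models with full support that satisfy Assumptions~\ref{as:twins}--\ref{as:sat} and~\ref{as:ssc}, have different graphs $\Gamma$, and agree on $\pr(X)$ and on all queries of size less than $\max\{2,s+1\}$.
\item For every $d\ge2$, there are two minimal, $(2d-1)$-wise positive measurement models with Gaussian components and $\max_i|B_i|=d$ that satisfy Assumptions~\ref{as:twins}, \ref{as:nondeg} and~\ref{as:ssc}, have different graphs $\Gamma$, and have the same oracle.
\end{enumerate}
\end{theorem}

Sections~\ref{sec:bip} and~\ref{sec:latent} describe the reconstruction. Theorem~\ref{thm:main} is proved in Appendices~\ref{app:bip}--\ref{app:main}, and Theorem~\ref{thm:sharp} in Appendix~\ref{app:sharp}.

\paragraph{Existence of the oracle}
Whenever $\pr(X)$ determines the mixture over all observed variables, it determines every query by marginalization. For instance, a finite mixture of multivariate Gaussians determines its components and weights \cite{YS}. Within the family of Proposition~\ref{prop:generic}(i), Theorem~\ref{thm:main} thus gives identifiability from $\pr(X)$ alone, with any DAG among the observed variables.

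\paragraph{Identifiability of the causal graph}
Once the hidden variables are known, standard structure learning applies.

\begin{corollary}\label{cor:dag}
Let Assumptions~\ref{as:twins}--\ref{as:sat} and~\ref{as:ssc} hold.
\begin{enumerate}[label=(\alph*)]
\item If $\pr(X,H)$ is faithful to $G$, the oracle determines $G$ up to Markov equivalence.
\item Consider a minimal measurement model in which $\pr(H)$ is faithful to $\Lambda$, and $\Lambda$ has maximum degree at most a constant $\Delta$. Then $\Gamma$ and the Markov equivalence class of $\Lambda$ can be computed from queries of size at most $\Delta+2$, in time polynomial in $n$, $m$ and $k$.
\end{enumerate}
\end{corollary}

\section{Learning the bipartite graph}
\label{sec:bip}

Assumptions~\ref{as:twins}--\ref{as:sat} are in force in this section and the next. The results of this section are proved in Appendix~\ref{app:bip}.

\subsection{Identifiability result}

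\begin{theorem}\label{thm:bip}
The queries of size at most $\max\{2,s+1\}$ determine the family $\{N_1,\dots,N_m\}$.
\end{theorem}

The corresponding step in \cite{KRRA} uses only the numbers of components. We use the components themselves, and no constant query size would be possible from the numbers alone.

\begin{observation}\label{obs:counts}
For every $r\ge1$, there are two measurement models with $m=2^r$, full support and the subset condition that have different graphs $\Gamma$ and equally many components over each set of at most $r$ observed variables.
\end{observation}

\subsection{Ideas behind the recovery}

We first isolate the hidden neighbors of a single observed variable. For $T\subseteq[n]\setminus\{i\}$ with $|T|\le s$, consider the function
\[
L_{i,T}:\ h\longmapsto \pr_h(X_i\mid X_T)\qquad(h\in\Sigma).
\]
Its set of values can be read from $\oracle(T\cup\{i\})$. Choose a $T$ that gives the fewest values, and call the resulting function the \emph{label} $L_i$. In a measurement model, $L_i(h)$ is simply the component $\pr_h(X_i)$.

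\begin{lemma}\label{lem:label}
We have $L_i\simeq H_{B_i}$. The queries of size at most $s+1$ yield a table that maps $\pr_h(X_i)$ to $L_i(h)$. Given these tables, $\oracle(S)$ yields the joint law of $(L_i)_{i\in S}$.
\end{lemma}

\begin{definition}
The \emph{compatibility graph} $\cC$ has a vertex $(i,a)$ for each $i\in[n]$ and each value $a$ of $L_i$. For $i\ne i'$, it joins $(i,a)$ to $(i',b)$ if $\pr(L_i=a,L_{i'}=b)>0$. For nonempty $S$, let $\cC[S]$ be the subgraph induced by the vertices $(i,a)$ with $i\in S$. We call its connected components \emph{blocks}.
\end{definition}

Once the labels are known, queries of size two give $\cC$. For $h\in\Sigma$, the vertices $(i,L_i(h))$, $i\in S$, form a clique. Let $C_S(h)$ be the block of $\cC[S]$ that contains this clique, and put
\[
C_S^+=\big(C_{S\cup\{i\}}\big)_{i\notin S}.
\]
Although $\cC$ records only pairs, it describes the common part of any number of labels.

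\begin{lemma}\label{lem:common}
For any functions $L_1,\dots,L_n$ on $\Sigma$, a function $W$ satisfies $W\preceq C_S$ if and only if $W\preceq L_i$ for all $i\in S$. In particular, $C_S^+\preceq C_S$.
\end{lemma}

Call $S$ \emph{essential} if $C_S\not\preceq C_S^+$. For any $i\in S$, both $C_S$ and $C_S^+$ are functions of $L_i$ that can be read from $\cC$. Hence $\cC$ determines the essential sets.

\begin{lemma}\label{lem:essential}
For every nonempty $S$, we have $C_S\simeq H_{B(S)}$ and $C_S^+\simeq H_{U(S)}$. The essential sets are exactly $N_1,\dots,N_m$.
\end{lemma}

\subsection{Efficient recovery}
\label{sec:eff}

It remains to avoid testing all subsets of $[n]$. For distinct values $a,b$ of $L_i$, define the \emph{candidate set}
\[
D(i,a,b)=\{i'\in[n]: (i,a)\text{ and }(i,b)\text{ lie in different blocks of }\cC[\{i,i'\}]\}.
\]
It contains $i$, since $\cC[\{i\}]$ has no edges. There are at most $nk^2$ candidates.

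\begin{lemma}\label{lem:candidates}
If $L_i(h)=a$ and $L_i(h')=b$, then $D(i,a,b)$ is the union of the sets $N_j$ with $j\in B_i$ and $h_j\ne h'_j$. In a minimal model, every $N_j$ is a candidate.
\end{lemma}

\begin{theorem}\label{thm:eff}
In a minimal model, $\Gamma$ can be computed from $\cC$ in $O(n^3k^4)$ operations.
\end{theorem}

\section{Learning the latent distribution}
\label{sec:latent}

The blocks also give the states of the hidden variables. Let $S$ be essential. For each value of $C_S^+$, number the values of $C_S$ that occur with it as $1,2,\dots$. Since $C_S^+\preceq C_S$, each value of $C_S$ receives exactly one number. Let $\hH_S(h)$ be the number given to $C_S(h)$. By construction,
\begin{equation}\label{eq:decode}
(\hH_S,C_S^+)\simeq C_S.
\end{equation}
We write $\hH_j$ for the variable attached to $S=N_j$.

\begin{theorem}\label{thm:latent}
The vector $\hH=(\hH_1,\dots,\hH_m)$ is a triangular relabeling of $H$. For every $j$ and $i\in N_j$, the queries of size at most $\max\{2,s+1\}$ yield a table that maps $\pr_h(X_i)$ to $\hH_j(h)$. Given these tables, if $S$ meets $N_j$ for every $j\in A$, then $\oracle(S)$ yields the joint law of $X_S$ and $(\hH_j)_{j\in A}$.
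\end{theorem}

The proof is in Appendix~\ref{app:latent}. If each $\Sigma_{B_i}$ is a full product, every list used to define $\hH_j$ has length $|\Omega_j|$. In that case the numbers of states are recovered even without the subset condition.

\begin{example}
Take a measurement model with $B_1=\{1,2\}$, $B_2=\{1,3\}$, $B_3=\{2,3\}$ and $\Sigma=\{000,100,010,001\}$. Each observed variable has three components and each pair has four. Under positivity the first number would divide the second, so the counting formula of \cite{KRRA} does not apply.

For the sake of exposition, name each label by its parent configuration. The compatible values of $(L_1,L_2)$ are
\[
(00,00),\quad(01,00),\quad(00,01),\quad(10,10).
\]
The first three edges form one block of $\cC[\{1,2\}]$, and the last forms another. The whole graph $\cC$ is connected, so $\{1,2\}$ is essential. It is found as the candidate $D(1,00,10)$, and its two blocks are the two states of $H_1$. The variables $H_2$ and $H_3$ are found in the same way.
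\end{example}

\section{Implementation details}
\label{sec:impl}

The hidden variables are constructed from $\cC$ alone, so an approximate oracle suffices if it gets this graph right. For measurement models with linearly independent components, only univariate mixtures have to be fitted. Let $\mu_{i,a}$ be the component of $X_i$ with label $a$. Let $\|\cdot\|$ be the total variation norm of a signed measure, scaled so that probability measures have norm one.

\begin{theorem}\label{thm:sample}
Consider a measurement model that satisfies Assumptions~\ref{as:twins}--\ref{as:sat}. Suppose that, for known $\gamma,\rho\in(0,1]$, every nonzero probability $\pr(L_i=a,L_{i'}=b)$ is at least $\rho$, and
\[
\Big\|\sum_a c_a\mu_{i,a}\Big\|\ge\gamma\sum_a|c_a|\qquad\text{for all $i$ and all real $c_a$.}
\]
Suppose we are given one estimate $\hat\mu_{i,a}$ of each component, with $\|\hat\mu_{i,a}-\mu_{i,a}\|\le\gamma\rho/24$. Then
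\[
M\ge 512\,\gamma^{-4}\rho^{-2}\log(n^2k^2/\delta)
\]
fresh independent samples of $X$ suffice to recover $\cC$, and hence $\Gamma$, exactly with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:sample}. The parameter $\rho$ concerns at most $2d$ hidden variables at a time, so it need not decrease with $m$. By comparison, under positivity the smallest weight of the full mixture is at most $2^{-m}$.

\section{Discussion}

Discrete hidden variables can be reconstructed from the pairwise compatibility of mixture components. This allows structural zeros and edges out of observed variables, and it keeps the queries small.

Some limitations remain. Like \cite{KRRA}, we assume access to the mixtures, and Theorem~\ref{thm:sample} does not count the samples needed to fit the univariate ones. The search for labels takes up to $n^{s+1}$ queries, and for $s>0$ even a small query can have many components. Finally, Theorem~\ref{thm:sharp}(a) says that $\cM$ is a maximal identifiable class, not that it is the only one. Parametric assumptions, such as those of \cite{GX,LX}, can identify models in which different parent configurations share a component.

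\appendix

\section{Verifying the assumptions. Proofs for Section~\ref{sec:bg}}
\label{app:assumptions}

\begin{proof}[Proof of Proposition~\ref{prop:support}]
Suppose that $A\subseteq B_i$, $W\preceq H_A$ and $W\preceq H_{B_{i'}}$. We claim that $W\preceq H_{A\cap B_{i'}}$. Regard $W$ as a function on $\Sigma_{B_i\cup B_{i'}}$, and let $u,v$ in this set agree on $A\cap B_{i'}$. Join them by a path as in the definition of a well connected set. Each step changes one coordinate outside $A\cap B_{i'}$. It therefore preserves the restriction to $A$ or the restriction to $B_{i'}$, and in either case it preserves $W$. So $W(u)=W(v)$, which proves the claim. To obtain saturation, start with $A=B_i$ for one $i\in S$ and apply the claim to the other members of $S$ in turn.

For minimality, take $i\in N_j$ and $u,v\in\Sigma_{B_i}$ with $u_j\ne v_j$. Some step of a path from $u$ to $v$ changes coordinate $j$ and nothing else. Hence $H_j\not\preceq H_{B_i\setminus\{j\}}$.

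Now let $R=\Sigma_{B_i\cup B_{i'}}$ and $u,v\in R$. In case (i), $R$ is a product set, so we may change the differing coordinates one at a time. In case (ii), $R$ is closed under setting a coordinate to $0$. Doing so for each differing coordinate leads from $u$ and from $v$ to the same point. In case (iii), lift $u,v$ to down-sets $I,J$. Repeatedly delete from $I$ a maximal element among those outside $J$. This passes through down-sets and ends at $I\cap J$. Do the same starting from $J$, and project the two paths to $R$. Only coordinates on which $u$ and $v$ differ are changed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
In both families the components have positive densities, so they have the same null sets. Fix $i,T,h,h'$ and $j\in B_i$ with $h_j\ne h'_j$. There are finitely many such choices. The equality $\pr_h(X_i\mid X_T)=\pr_{h'}(X_i\mid X_T)$ is a system of rational equations in the parameters. It therefore holds only on a null set, provided that it fails at one parameter.

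For (i), take $\beta=0$ and $\mu_i$ injective.

For (ii), let every table not mentioned below be uniform, regardless of the parents. If $H_j\to X_i$, let the law of $X_i$ be an injective function of $H_j$. If $X_i\to H_j$, let $H_j$ depend only on $X_i$, with $\pr(h_j\mid x_i)/\pr(h'_j\mid x_i)$ nonconstant in $x_i$. In both cases the two conditional laws differ.

Otherwise $X_i$ and $H_j$ have a common child $Y_0$ in $G_i$. It is not an ancestor of $X_i$, so a directed path, possibly of length zero, leads from it to a hidden variable. Let $Y_0\to\dots\to Y_r$ be this path up to its first vertex in $H\cup X_T$. By acyclicity it avoids $X_i$ and $H_j$. Mark one state of $X_i$ and one state of each $Y_l$. If $Y_r$ is hidden, mark its state in $h$. Let $Y_0$ be uniform unless $H_j=h_j$ and $X_i$ is in its marked state, in which case the marked state of $Y_0$ has larger probability. For $l\ge1$, let $Y_l$ be uniform unless $Y_{l-1}$ is in its marked state, in which case the marked state of $Y_l$ has larger probability.

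Given $H=h'$ and any value of $X_T$, the variable $X_i$ is uniform. Given $H=h$ and a value of $X_T$ such that $Y_r$ is in its marked state, the marked state of $X_i$ is more likely than the others. So the equality fails.
\end{proof}

\section{Reconstructing $\Gamma$. Proofs for Section~\ref{sec:bip}}
\label{app:bip}

\subsection{Labels and common parts}

\begin{proof}[Proof of Lemma~\ref{lem:label}]
Assumption~\ref{as:nondeg}(b) says that $H_{B_i}\preceq L_{i,T}$ for every $T$ under consideration. Hence $L_{i,T}$ has at least $|\Sigma_{B_i}|$ values, with equality exactly when $L_{i,T}\simeq H_{B_i}$. By \eqref{eq:blanket}, $L_{i,T_i}\preceq H_{B_i}$, so equality is attained at $T=T_i$. Every minimizer $T$ thus gives $L_i\simeq H_{B_i}$.

Taking the empty set in Assumption~\ref{as:nondeg}(b) gives $L_i\simeq H_{B_i}\preceq L_{i,\emptyset}$. In other words, $L_i(h)$ is a function of $\pr_h(X_i)$. To tabulate this function, go through the components of $\oracle(T\cup\{i\})$ for the chosen minimizer $T$. For each, record the marginal law of $X_i$ and the conditional law of $X_i$ given $X_T$.

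Finally, apply these tables to the univariate marginals of each component of $\oracle(S)$. Adding the weights of components with equal labels gives the law of $(L_i)_{i\in S}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:common}]
This is the argument of \cite{GK}. For $i\in S$, the block $C_S(h)$ is determined by its vertex $(i,L_i(h))$, so $C_S\preceq L_i$. This gives one direction.

Conversely, let $W=w_i(L_i)$ for each $i\in S$, and give the vertex $(i,a)$ the value $w_i(a)$. If $(i,a)$ and $(i',b)$ are adjacent, some $h\in\Sigma$ has both labels, and then $w_i(a)=W(h)=w_{i'}(b)$. The value is therefore constant on blocks, so $W\preceq C_S$.

For the last assertion, each $C_{S\cup\{i'\}}$ is a function of $L_i$ for every $i\in S$, and hence a function of $C_S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:essential}]
For $i\in S$ we have $H_{B(S)}\preceq H_{B_i}\simeq L_i$, so $H_{B(S)}\preceq C_S$ by Lemma~\ref{lem:common}. Also $C_S\preceq H_{B_i}$ for all $i\in S$, so $C_S\preceq H_{B(S)}$ by saturation. Since $\bigcup_{i\notin S}B(S\cup\{i\})=U(S)$, it follows that $C_S^+\simeq H_{U(S)}$.

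If $S$ is none of the $N_j$, then $B(S)=U(S)$, so $S$ is not essential. If $S=N_j$, then $U(S)=U_j$, and $B(S)=U_j\cup\{j\}$ by Assumption~\ref{as:twins}. So $S$ is essential by Assumption~\ref{as:nondeg}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bip}]
By Lemma~\ref{lem:label}, queries of size at most $s+1$ give the labels, and queries of size two then give $\cC$. This graph determines the essential sets, which are the $N_j$ by Lemma~\ref{lem:essential}.
\end{proof}

\subsection{Efficient recovery}

\begin{proof}[Proof of Lemma~\ref{lem:candidates}]
By definition, $i'\in D(i,a,b)$ if and only if $C_{\{i,i'\}}(h)\ne C_{\{i,i'\}}(h')$. By Lemma~\ref{lem:essential}, this holds if and only if $h_j\ne h'_j$ for some $j\in B_i\cap B_{i'}$. This is the stated formula.

In a minimal model, for each $j$ there are $i\in N_j$ and $h,h'\in\Sigma$ whose restrictions to $B_i$ differ exactly at $j$. Their labels $a,b$ at $i$ are distinct, and $D(i,a,b)=N_j$.
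\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
By Lemmas~\ref{lem:essential} and~\ref{lem:candidates}, the $N_j$ are exactly the essential candidates. Computing the blocks of all $\cC[\{i,i'\}]$, listing the candidates, and removing duplicates by radix sort take $O(n^2k^2)$ operations.

For a candidate $S$, compute the blocks of $\cC[S]$ in $O(n^2k^2)$ operations and contract each to a point. For each $i\notin S$, the blocks of $\cC[S\cup\{i\}]$ are then found by adding at most $k$ vertices and $nk^2$ edges, in $O(nk^2)$ operations. Fix $i_0\in S$. The set $S$ is essential if and only if two values of $L_{i_0}$ give different values of $C_S$ and the same value of $C_S^+$. This test takes $O(nk^2)$ operations. Each of the at most $nk^2$ candidates thus costs $O(n^2k^2)$.
\end{proof}

\subsection{The limits of counting}

\begin{proof}[Proof of Observation~\ref{obs:counts}]
We use the standard parity construction. Index the observed variables by $[r+1]\times\{0,1\}$. For $v\in\{0,1\}^{r+1}$ put $N_v=\{(l,v_l):l\in[r+1]\}$. The first model has an independent uniform hidden bit with neighborhood $N_v$ for each $v$ of even parity. The second has one for each $v$ of odd parity. Each observed variable is Gaussian, with mean an injective function of its parents. The $N_v$ are distinct and of equal size, so the subset condition holds.

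The number of components over $S$ is $2^c$, where $c$ counts the neighborhoods that meet $S$. If $|S|\le r$, some $l$ has neither $(l,0)$ nor $(l,1)$ in $S$. Flipping $v_l$ exchanges the two parities and preserves $N_v\cap S$. So $c$ is the same in both models.
\end{proof}

\section{Reconstructing the latent distribution. Proofs for Section~\ref{sec:latent}}
\label{app:latent}

\begin{proof}[Proof of Theorem~\ref{thm:latent}]
By \eqref{eq:decode} and Lemma~\ref{lem:essential},
\[
(\hH_j,H_{U_j})\simeq(\hH_j,C^+_{N_j})\simeq C_{N_j}\simeq(H_j,H_{U_j}).
\]
So $\hH$ is a triangular relabeling. For $i\in N_j$, Lemma~\ref{lem:label} maps $\pr_h(X_i)$ to $L_i(h)$. The graph $\cC$ maps this label to the block $C_{N_j}(h)$, whose number is $\hH_j(h)$. This is the required table.

If $S$ meets $N_j$ for every $j\in A$, the tables assign a value of $(\hH_j)_{j\in A}$ to each component of $\oracle(S)$. The measure $\pr(X_S\in\cdot\,,\,(\hH_j)_{j\in A}=a)$ is the weighted sum of the components assigned the value $a$.
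\end{proof}

We also record what a triangular relabeling preserves. Call $A\subseteq[m]$ \emph{upward closed} if $U_j\subseteq A$ for every $j\in A$. The sets $[m]$, $B(S)$, $U_j$ and $U_j\cup\{j\}$ are upward closed.

\begin{lemma}\label{lem:tri}
In any model, if $H'$ is a triangular relabeling and $A$ is upward closed, then $H'_A\simeq H_A$.
\end{lemma}
\begin{proof}
We use induction on $|A|$, the empty case being trivial. Choose $j\in A$ with $|N_j|$ smallest. Then $A\setminus\{j\}$ is upward closed and contains $U_j$. Hence $H'_A\simeq(H'_j,H_{A\setminus\{j\}})\simeq H_A$.
\end{proof}

In particular $H'_{U_j}\simeq H_{U_j}$, so the relation in Definition~\ref{def:tri} is symmetric and transitive.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Theorem~\ref{thm:bip} and from Theorem~\ref{thm:latent} with $S=[n]$ and $A=[m]$.

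For (b), each $i$ has at most $n^s$ conditioning sets $T$. So the labels take at most $n^{s+1}$ queries, and the edges of $\cC$ take at most $n^2$ more. Each answer is processed in $O(\kappa^2)$ operations. Theorem~\ref{thm:eff} then gives $\Gamma$. Its proof tabulates $C_{N_j}$ and $C^+_{N_j}$, and so gives $\hH_j$ as a function of one label within the same bound.

In a measurement model, a component over two variables is the product of its marginals, so $\kappa\le k^2$. Finally, $\oracle([n])$ has at most $K$ components. For each of them, finding the $n$ labels takes $O(n\kappa)$ operations, and reading off $\hH$ takes $O(m)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dag}]
Under the subset condition, $\hH_j\simeq H_j$ for all $j$. So $(X,\hH)$ has the same conditional independences as $(X,H)$, and (a) follows from faithfulness.

For (b), recall that for a law that is Markov and faithful to a DAG on $m$ vertices of maximum degree at most $\Delta$, the PC algorithm \cite{SGS} finds the Markov equivalence class in time polynomial in $m$ for fixed $\Delta$. Each of its conditional independence tests involves at most $\Delta+2$ variables. To perform a test, choose one child of each hidden variable involved and apply Theorem~\ref{thm:latent}. The query has size at most $\Delta+2$ and returns at most $k^{\Delta+2}$ components.
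\end{proof}

\section{Non-identifiability. Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

\begin{proof}[Proof of part (a)]
By Lemma~\ref{lem:tri}, a triangular relabeling preserves $H$, $H_{B(S)}$, $H_{U_j}$ and $H_{U_j\cup\{j\}}$ up to $\simeq$. Hence equivalent models have the same oracle, and a measurement model equivalent to a member of $\cM$ is itself in $\cM$. Members of $\cM$ with the same oracle are equivalent by Theorem~\ref{thm:main}. It remains to show that every measurement model has the same oracle as some member of $\cM$.

Take any measurement model and put $L_i(h)=\pr_h(X_i)$. Then $\pr_h(X)=\bigotimes_iL_i(h)$, so the law of $(L_1,\dots,L_n)$ determines the oracle. Define $C_S$, the essential sets and the variables $\hH_S$ from these labels. Lemma~\ref{lem:common} and \eqref{eq:decode} hold without any assumptions. We claim that for every nonempty $S$,
\begin{equation}\label{eq:canon}
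C_S^+\simeq(\hH_R: R\supsetneq S\text{ essential}),\qquad
C_S\simeq(\hH_R: R\supseteq S\text{ essential}).
\end{equation}
We use downward induction on $|S|$. The first relation is trivial for $S=[n]$, and otherwise follows from the second relation for the sets $S\cup\{i\}$. The second relation for $S$ then follows from \eqref{eq:decode} if $S$ is essential, and from $C_S\simeq C_S^+$ if it is not.

Form a new model whose hidden variables are the $\hH_R$. Join them by a complete DAG, and add an edge $\hH_R\to X_i$ for each $i\in R$. By \eqref{eq:canon} with $S=\{i\}$, the parents of $X_i$ and the label $L_i\simeq C_{\{i\}}$ determine each other. Since $\hH$ is a function of $H$ that determines all labels, the conditional law of $X$ given $\hH$ is $\bigotimes_iL_i$. So the new model is Markov, has the same oracle, and satisfies Assumption~\ref{as:nondeg}(b).

Assumption~\ref{as:twins} holds by construction. Saturation follows from Lemma~\ref{lem:common} and the second relation in \eqref{eq:canon}. If Assumption~\ref{as:nondeg}(a) failed for $\hH_S$, the first relation would give $\hH_S\preceq C_S^+$. Then $C_S\preceq C_S^+$ by \eqref{eq:decode}, although $S$ is essential. So the new model is in $\cM$.
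\end{proof}

\begin{proof}[Proof of part (b)]
All models below have full support, so they are saturated and minimal by Proposition~\ref{prop:support}. They clearly have no twins and satisfy the subset condition.

For $s=0$, put $\alpha=(1,2,-3)$ and $\beta=(5,-4,-1)$. Let $X_1$ and $X_2$ be bits, each with one hidden parent that is uniform on $\{1,2,3\}$. Given parent state $a$, their means are $\frac12+\frac{\alpha_a}{20}$ and $\frac12+\frac{\beta_a}{20}$, respectively. In the first model they share their parent. In the second they have two independent parents. The queries of size one agree. Since $\sum_a\alpha_a=\sum_a\beta_a=\sum_a\alpha_a\beta_a=0$, in both models $X_1$ and $X_2$ are independent uniform bits.

For $s\ge1$, take bits $H_1,X_1,\dots,X_{s+1}$ and edges $H_1\to X_i\to X_{s+1}$ for $i\le s$. Choose positive tables that satisfy Assumption~\ref{as:nondeg}(b) and also
\begin{equation}\label{eq:extra}
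\pr_0(X_{s+1}\mid X_T)\ne\pr_1(X_{s+1}\mid X_T)\qquad\text{for all }T\subsetneq[s].
\end{equation}
Almost every choice will do. For the assumption, this is Proposition~\ref{prop:generic}(ii). For a given $T$ in \eqref{eq:extra}, equality is a system of rational equations. It fails when, for some $i\in[s]\setminus T$, the variable $X_{s+1}$ is a noisy copy of $X_i$ and $X_i$ is a noisy copy of $H_1$.

For small $\epsilon>0$, define the second law by
\[
\pr'(h,x)=\pr(h,x)+\epsilon(-1)^{h+x_1+\dots+x_{s+1}}.
\]
Summing over any one variable removes the perturbation. So $\pr(X)$ and all queries of size at most $s$ are unchanged. The law of $(H_1,X_1,\dots,X_s)$ is unchanged too, so $\pr'$ is Markov with respect to the DAG with the additional edge $H_1\to X_{s+1}$. This DAG has a different $\Gamma$.

We check Assumption~\ref{as:nondeg}(b) for the second model. For $i\le s$ it holds by continuity. For $i=s+1$ and $T\subsetneq[s]$ it is \eqref{eq:extra}. For $i=s+1$ and $T=[s]$, the two conditional laws are equal under $\pr$, and the perturbation moves them in opposite directions.
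\end{proof}

\begin{proof}[Proof of part (c)]
Arithmetic is modulo $2$, and $\bar u$ denotes the sum of the coordinates of $u$. The first model has $2d$ hidden bits $u,v\in\{0,1\}^{d-1}$ and $y,z\in\{0,1\}$. They are uniform subject to $\bar u+\bar v+y+z=0$, and $\Lambda$ is complete. Any $2d-1$ of them are independent and uniform. The parents of $X_1,X_2,X_3,X_4$ are, respectively,
\[
(u,y),\qquad(u,z),\qquad(v,y),\qquad(v,z).
\]
Each coordinate of $u$ and $v$ has one further child, of which it is the only parent. Every observed variable is Gaussian with unit variance, and its mean is an injective function of its parents.

Put $y'=y+\bar u=z+\bar v$ and $z'=z+\bar u=y+\bar v$. Then $(u,v,y',z')$ has the same law as $(u,v,y,z)$, and
\[
(u,y)\simeq(u,y'),\quad(u,z)\simeq(u,z'),\quad(v,y)\simeq(v,z'),\quad(v,z)\simeq(v,y').
\]
Taking the right-hand sides as parent sets gives a second model with the same oracle. The neighborhoods $\{1,3\}$ and $\{2,4\}$ of $y$ and $z$ have been replaced by $\{1,4\}$ and $\{2,3\}$.

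In both models, every other neighborhood consists of $\{1,2\}$ or $\{3,4\}$ and a private child, so the subset condition holds. Every parent set has full support, since $d\le 2d-1$. So both models are minimal and satisfy Assumption~\ref{as:nondeg}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main}(b) fails without minimality, because the output can be too long. Let $Z$ be uniform on $[r]$, where $r\ge3$. Take an observed variable $X_e$ for each pair $e\subseteq[r]$, and a hidden bit $\mathbf 1\{Z\in Q\}$ for each nonempty $Q\subseteq[r-1]$. Make this bit a parent of $X_e$ when $|Q\cap e|\ne1$, and let the law of $X_e$ depend injectively on its parents.

For a nonempty set $S$ of pairs, $H_{B(S)}$ encodes exactly the connected component of $Z$ in the graph $([r],S)$. Saturation follows, since a function of $Z$ that is constant on each pair in $S$ is constant on these components. The neighborhood of the bit $Q$ is a graph whose two components are $Q$ and its complement, which gives the subset condition. Thus Assumptions~\ref{as:twins}--\ref{as:sat} and~\ref{as:ssc} hold with $n=\binom r2$ and $k\le K=r$, while $m=2^{r-1}-1$.
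\end{remark}

\section{Recovery from samples. Proof for Section~\ref{sec:impl}}
\label{app:sample}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
By the triangle inequality, $\|\sum_bc_b\hat\mu_{i,b}\|\ge\frac\gamma2\sum_b|c_b|$. Hence $\sum_bc_b\hat\mu_{i,b}\mapsto c_a$ is a linear functional of norm at most $2/\gamma$ on a subspace of $L^1(\nu_i)$, where $\nu_i=\sum_b|\hat\mu_{i,b}|$. By the Hahn--Banach theorem there are functions $\phi_{i,a}$, depending only on the estimates, such that $|\phi_{i,a}|\le2/\gamma$ everywhere and $\int\phi_{i,a}\,d\hat\mu_{i,b}=\mathbf 1\{a=b\}$. It follows that
\[
\Big|\int\phi_{i,a}\,d\mu_{i,b}-\mathbf 1\{a=b\}\Big|\le\frac\rho{12}.
\]
For $i\ne i'$, the variables $X_i$ and $X_{i'}$ are independent given $H$. Therefore
\[
\Big|\mathbb E\big[\phi_{i,a}(X_i)\phi_{i',b}(X_{i'})\big]-\pr(L_i=a,L_{i'}=b)\Big|\le\frac{2\rho}{12}+\frac{\rho^2}{144}\le\frac\rho4.
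\]
The product inside the expectation lies in $[-4/\gamma^2,4/\gamma^2]$. By Hoeffding's inequality, its sample mean differs from its expectation by $\rho/4$ or more with probability at most $2\exp(-M\gamma^4\rho^2/512)$. There are at most $n^2k^2/2$ such products. So with probability at least $1-\delta$, every sample mean differs from the corresponding label probability by less than $\rho/2$. On this event, the edges of $\cC$ are exactly the pairs whose sample mean exceeds $\rho/2$.
\end{proof}

\end{document}
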